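# Gaussian networks of O(√L) oscillators provide universal reservoir computing with memory L

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many oscillators universal Gaussian reservoir computing requires. Nokkala *et al.* proved that every fading memory functional can be approximated by combining finitely many harmonic networks chosen for the task. We prove that one network with $n$ reservoir oscillators, on any prescribed connected graph and chosen independently of the task, reaches memory depth $n(2n+1)$. No network reaches one step further. The result covers thermal, squeezing and phase encodings. We also prove that tuning is unnecessary: for short time steps and thermal encoding, almost every network is stable and recovers recent inputs with an error exponentially small in its size. Finally, we show that recalling $L$ thermally encoded inputs to accuracy $\eta$ takes $\Theta(L^2/(n^2\eta^2))$ copies of the reservoir, for all sizes from order $\sqrt{L\log(1/\eta)}$ up to $L$.

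## I. Introduction

In reservoir computing (RC), a time series drives a fixed dynamical system and only a memoryless readout is trained. A family of reservoirs is universal if it approximates every fading memory functional of the input. Linear systems with polynomial readouts have this property [1,2], even when restricted to simple cycles [3]. The basic example is a delay line, which spends one state variable on each remembered input.

Nokkala *et al.* [4] proved universality for quantum harmonic networks in which one oscillator is repeatedly reset to an input-dependent Gaussian state. Their Stone–Weierstrass argument combines several networks. It bounds neither their number nor the error, and the collection depends on the task. They also observed that the covariances have an information processing capacity [5] quadratic in the network size. Capacity, however, is a mean-square quantity summed over all delays, and it does not guarantee that any particular input can be recovered.

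Later work has extended universality to other continuous-variable systems. Benavoli and Binder [6] treat continuously measured linear networks. Ehlers *et al.* [7] obtain explicit rates for a single linear multimode device, using $L$ modes for memory depth $L$. Soh gives constructive readouts based on Vandermonde matrices [8], and polynomial upper bounds on the number of shots when the input modulates a squeezer [9]. García-Beni *et al.* [10] study how to sustain the capacity of a Gaussian reservoir under sampling noise. To our knowledge, no previous theorem turns the quadratic number of covariances into a uniform approximation guarantee of quadratic depth.

Here we prove such a theorem, with the exact constant, in the Hamiltonian model of Ref. [4]. The difficulty is that the reservoir matrix cannot be chosen freely. It is a block of the time evolution of a spring network, and a chain has only $2n+1$ parameters with which to control $n(2n+1)$ covariances. We then address two further questions: whether networks drawn at random are universal, and how many measurements the quadratic memory costs.

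## II. Results

Section II A fixes the model and Sect. II B states the optimal universality theorem. Untuned networks are treated in Sect. II C and finite sampling in Sect. II D. The constructions are in Methods and the remaining proofs are in the Supplementary Information.

### A. The model

Let $\Gamma$ be a connected graph on the vertices $0,\dots,n$, where $n\ge1$, and put $N=n+1$. A *network* on $\Gamma$ is a choice of frequencies $\omega_i>0$ and of spring constants $g_{ij}>0$ on the edges. Its Hamiltonian is

$$H=\tfrac12\mathbf p^\top\mathbf p+\tfrac12\mathbf q^\top V\mathbf q,\qquad V_{ii}=\omega_i^2+\sum_jg_{ij},\qquad V_{ij}=-g_{ij}\quad(i\ne j).$$

We use the quadratures $\sqrt{\omega_0}\,q_i$ and $p_i/\sqrt{\omega_0}$. Oscillator $0$ is the ancilla and the others form the reservoir. At intervals $\Delta t$ the ancilla is reset to a centred Gaussian state with covariance matrix $\Sigma(s)$, where $s\in[-1,1]$ is the current input. The continuous map $\Sigma$ is the *encoding*.

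Let $S$ be the symplectic matrix of the evolution over $\Delta t$. Let $A$ be its reservoir block and $B$ its block from ancilla to reservoir, so that $\mathbf x^R_k=A\mathbf x^R_{k-1}+B\mathbf x^A_k$. We call the network *stable* if the spectral radius satisfies $\rho(A)<1$. This is the condition for the echo state and fading memory properties [4].

An input history is a sequence $\mathbf s=(s_0,s_1,\dots)$ in $[-1,1]$, indexed by delay. A stable network has reservoir covariance matrix

$$\sigma(\mathbf s)=\sum_{j\ge0}A^jB\,\Sigma(s_j)\,B^\top(A^\top)^j.\tag{1}$$

The histories form a compact space in the product topology. The *fading memory functionals* are the continuous real functions on it.

Universality clearly requires an injective encoding. We call an injective encoding *monotone* if there are a unit vector $v\in\mathbb R^2$ and a constant $C_0$ such that

$$\|\Sigma(s)-\Sigma(s')\|\le C_0\,\big|v^\top(\Sigma(s)-\Sigma(s'))v\big|\quad\text{for all }s,s'.\tag{2}$$

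This holds whenever $\Sigma$ is $C^1$ and the variance of some quadrature has a nowhere vanishing derivative. The three types of encoding in the theorem of Ref. [4] all provide examples:

- thermal states with $n_{th}=s+1$, that is $\Sigma(s)=(s+\frac32)I$;
- squeezed vacuum with strength $r=s+1$ and fixed phase;
- squeezed vacuum with fixed $r>0$ and phase $\varphi=cs$, where $0<c<\pi/2$.

### B. Universality with the optimal number of oscillators

The error of a stable network $\mathcal N$ on a fading memory functional $F$ is

$$\mathcal E(\mathcal N,F)=\inf_{h\ \mathrm{polynomial}}\ \sup_{\mathbf s}\,|F(\mathbf s)-h(\sigma(\mathbf s))|.$$

A standard quantitative form of the Stone–Weierstrass theorem expresses it through the histories that the network confuses.

**Lemma 1.** $\mathcal E(\mathcal N,F)=\frac12\max\{|F(\mathbf s)-F(\mathbf s')|:\sigma(\mathbf s)=\sigma(\mathbf s')\}$.

The benchmark is the error of a perfect delay line of length $m$,

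$$\tau_m(F)=\tfrac12\max\{|F(\mathbf s)-F(\mathbf s')|: s_j=s'_j\text{ for }j<m\}.$$

It tends to zero as $m\to\infty$, and it vanishes if $F$ depends only on the latest $m$ inputs.

**Universality Theorem.** *Fix $\Delta t>0$ and a connected graph $\Gamma$ with $n$ reservoir vertices. Put $d=n(2n+1)$.*

*(a) For every monotone encoding there is a sequence of stable networks $\mathcal N_l$ on $\Gamma$ such that, for every fading memory functional $F$,*

$$\limsup_{l\to\infty}\mathcal E(\mathcal N_l,F)\le\tau_d(F).\tag{3}$$

*(b) There is one sequence of stable networks on $\Gamma$ for which (3) holds with $n(n+1)/2$ in place of $d$, for every injective encoding and every $F$.*

*(c) For every encoding and every stable network $\mathcal N$ with $n$ reservoir oscillators, there is a delay $j\le d$ with $\mathcal E(\mathcal N,s_j)=1$. For thermal encoding, the single task $F_*=\max_{j\le d}|s_j|$ has $\mathcal E(\mathcal N,F_*)=\frac12$ for all such networks. In both cases no readout improves on a constant.*

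The size stays fixed along the sequence in (a). Only the frequencies and springs change. For monotone encodings, the least reservoir size that gives memory depth $L$ is therefore exactly

$$n=\Big\lceil\tfrac14\big(\sqrt{8L+1}-1\big)\Big\rceil .$$

A suitably tuned chain of eight oscillators, the size simulated in Ref. [4], has depth $105$. The proof of (c) also applies to separate networks of sizes $n_i$, with $d=\sum_in_i(2n_i+1)$. A collection of networks of bounded size thus needs order $L$ oscillators.

The proof also gives an exact minimax error. Let $\kappa_j>0$ decrease to zero, and let $\mathcal F_\kappa$ consist of the functionals with $|F(\mathbf s)-F(\mathbf s')|\le\sup_j\kappa_j|s_j-s_j'|$. For a monotone encoding,

$$\min_{\mathcal N\text{ stable on }\Gamma}\ \sup_{F\in\mathcal F_\kappa}\mathcal E(\mathcal N,F)=\kappa_{n(2n+1)}.\tag{4}$$

Inputs in $[-1,1]^D$ can be handled with one network per component. Alternatively, feeding the components in turn into one network gives depth $\lfloor d/D\rfloor$.

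The idea of the proof is as follows. In an eigenbasis of $A$, each covariance is a power series in a product $\lambda_a\lambda_b$ of two eigenvalues, with coefficients determined by the inputs. We construct networks for which all $d$ products are distinct and small, and for which every eigenvector couples to nearly the same ancilla quadrature. The covariances then determine the first $d$ coefficients up to an arbitrarily small error.

### C. Universality without tuning

The networks above are designed, whereas reservoirs are usually drawn at random. We first need a stability criterion that does not deteriorate with size.

Say that a network has a *short step* if $\Delta t\,\|V\|^{1/2}\le\pi/2$. Measure the coupling of the ancilla by

$$\gamma=\frac{\Delta t^4}{36}\sum_ig_{0i}^2 .$$

**Lemma 2.** *If an eigenvector of $V$ vanishes at the ancilla, the network is not stable for any $\Delta t$. If no eigenvector does and the step is short, the network is stable. For every short-step network,*

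$$\gamma\le1-\det A\le3\gamma<0.13 .$$

The first statement explains the lack of stability of uniform complete networks found numerically in Ref. [4].

**Theorem 3.** *Fix $\Delta t$, a connected graph with $n$ reservoir vertices, and an affine encoding $\Sigma(s)=\Sigma_0+s\Sigma_1$ with $\Sigma_1\neq0$, such as the thermal one. Lebesgue-almost every short-step network is stable and has the following property: if $\sigma(\mathbf s)=\sigma(\mathbf s')$, then*

$$|s_j-s_j'|\le\frac{8n}{\gamma}\,e^{-\gamma n/12}\qquad\text{for all }j\le\frac{\gamma n}{14}.\tag{5}$$

*Along any sequence of such networks with $n\to\infty$ and $\gamma$ bounded away from zero, $\mathcal E(\mathcal N,F)\to0$ for every fading memory functional $F$.*

*If the input is instead encoded affinely in the displacement of a coherent state, then on every stable short-step network, every readout has worst-case error above $0.87$ for the task $F=s_0$.*

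For example, take $\Delta t=1$ and draw one half-infinite chain with independent uniform parameters $\omega_i\in(0,1]$ and $g_{i,i+1}\in[0.1,0.3]$. Its initial segments have $\|V\|\le2.2<\pi^2/4$. With probability one they form a universal family under thermal encoding. Under amplitude encoding the same chains cannot recall even the current input in the worst case, however long they are.

### D. From exact covariances to finitely many measurements

So far the readout has had the exact covariance matrix, as in Ref. [4]. Suppose instead that $K$ copies of the reservoir receive the same history and are then measured. We say that they *recall $L$ inputs to accuracy $\eta$* if the measurement yields estimates with $\mathbb E(\hat s_j-s_j)^2\le\eta^2$ for all $j<L$ and all histories.

Such estimates serve all Lipschitz tasks at once. If $|F(\mathbf s)-F(\mathbf s')|\le\sum_j\kappa_j|s_j-s'_j|$, clip the estimates to $[-1,1]$ and output $F(\hat s_0,\dots,\hat s_{L-1},0,\dots)$. The root-mean-square error is at most $\eta\sum_{j<L}\kappa_j+\sum_{j\ge L}\kappa_j$.

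**Theorem 4.** *Let $0<\eta\le1/8$.*

*(a) Suppose the encoding has a Lipschitz inverse, as the three examples in Sect. II A do. There is a constant $C$, depending only on the encoding, with the following property. If*

$$C\sqrt{L\log(1/\eta)}\le n\le L,$$

*then for every $\Delta t$ and every connected graph with $n$ reservoir vertices, some stable network recalls $L$ inputs to accuracy $\eta$ by heterodyne detection of $K=\lceil CL^2/(n^2\eta^2)\rceil$ copies.*

*(b) For thermal encoding, every stable network with $n$ reservoir oscillators needs $K\ge L^2/(64n^2\eta^2)$, even with arbitrary joint measurements on the copies.*

At fixed accuracy, $O(\sqrt L)$ oscillators and $O(L)$ copies therefore suffice. The construction adapts the idea of coprime sampling [11]. The network emulates two loops of coprime lengths. A position in the first loop and a position in the second share only one recent input, and their covariance isolates it.

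## III. Discussion

The quadratic number of covariances in a Gaussian reservoir can be converted completely into memory depth. The graph, the position of the ancilla and the time step impose no restriction. All three theorems hold for thermal states, so the gain comes from storing the input in fluctuations and is not a quantum advantage.

The results have different scopes. The Universality Theorem and Theorem 3 assume exact covariances and do not bound the degree or the conditioning of the readout. Theorem 4 accounts for sampling noise, but it assumes fresh copies for each output time. The designed networks need high, accurately set frequencies. For untuned networks we prove only a depth linear in $n$, and only for affine encodings. Their optimal depth remains open, as does the cost of continuous monitoring.

## IV. Methods

### A. Normal modes and the response of the ancilla

Let $\Omega_1^2,\dots,\Omega_N^2$ be the eigenvalues of $V$. Let $w_k$ be the squared ancilla components of an orthonormal eigenbasis, so that $\sum_kw_k=1$. Put $\theta_k=\Omega_k\Delta t$ and $\nu_k=\Omega_k/\omega_0$. In normal-mode coordinates,

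$$S=\bigoplus_kS_k,\qquad S_k=\begin{pmatrix}\cos\theta_k&\nu_k^{-1}\sin\theta_k\\-\nu_k\sin\theta_k&\cos\theta_k\end{pmatrix}.$$

The ancilla plane is embedded by $J=(\sqrt{w_k}\,I_2)_k$, and the reservoir is its orthogonal complement. Define

$$G(\lambda)=J^\top(\lambda-S)^{-1}J=\sum_k\frac{w_k}{\lambda^2-2\lambda\cos\theta_k+1}\begin{pmatrix}\lambda-\cos\theta_k&\nu_k^{-1}\sin\theta_k\\-\nu_k\sin\theta_k&\lambda-\cos\theta_k\end{pmatrix}.\tag{6}$$

Jacobi's identity for complementary minors gives

$$\det(\lambda-A)=\det(\lambda-S)\det G(\lambda).\tag{7}$$

Suppose that $|\lambda|<1$ and $u^\top G(\lambda)=0$ for some nonzero $u\in\mathbb C^2$. The row vector $\ell^\top=-u^\top J^\top(\lambda-S)^{-1}$ has no ancilla component and satisfies $\ell^\top S=\lambda\ell^\top+u^\top J^\top$. Hence

$$\ell^\top A=\lambda\ell^\top,\qquad\ell^\top B=u^\top.\tag{8}$$

We call $u$ a *coupling vector* of the eigenvalue $\lambda$. For two such eigenvectors, (1) becomes

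$$\ell_a^\top\sigma(\mathbf s)\,\ell_b=\sum_{j\ge0}(\lambda_a\lambda_b)^j\,u_a^\top\Sigma(s_j)\,u_b.\tag{9}$$

Let $\tilde G$ be $G$ with its two columns exchanged. It has the same left null vectors. Expanding $(\lambda-S)^{-1}=-\sum_{m\ge1}\lambda^{m-1}S^{-m}$ for $|\lambda|<1$ gives

$$\tilde G(\lambda)=\sum_{m\ge1}\lambda^{m-1}T_m,\qquad T_m=\sum_kw_k\begin{pmatrix}\nu_k^{-1}\sin m\theta_k&-\cos m\theta_k\\-\cos m\theta_k&-\nu_k\sin m\theta_k\end{pmatrix}.\tag{10}$$

### B. Networks with prescribed normal modes

The first part of the next lemma is a form of Duarte's theorem [12]. We include its short proof.

**Lemma 5.** *Take a tree on $N$ vertices with root $0$, distinct real numbers $x_1,\dots,x_N$, and positive weights $w_k$ of sum one. There is a symmetric matrix $V$, with off-diagonal entries negative on the edges and zero elsewhere, such that*

$$[(x-V)^{-1}]_{00}=W(x):=\sum_k\frac{w_k}{x-x_k}.$$

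*If $|x_k/\Omega_*^2-1|\le\xi<1/N$ for all $k$, then $V$ is the matrix of a network with $|\omega_i^2/\Omega_*^2-1|\le N\xi$ for all $i$.*

*Proof.* We use induction on $N$, the case $N=1$ being trivial. The function $W$ has one simple zero $y_i$ between each pair of consecutive poles. Therefore

$$\frac1{W(x)}=x-c-\sum_{i=1}^{N-1}\frac{c_i}{x-y_i},\qquad c_i=-\frac1{W'(y_i)}>0 .$$

Distribute the $N-1$ terms among the branches at the root, giving each branch as many terms as it has vertices. Write the sum assigned to branch $t$ as $g_t^2W_t(x)$, where $g_t>0$ and the weights of $W_t$ sum to one. Realize each $W_t$ by induction, attach its branch with the entry $-g_t$, and set $V_{00}=c$. The Schur complement formula gives the stated resolvent entry.

The eigenvalues of $V$ are thus the $x_k$, and $\|V-\Omega_*^2I\|\le\xi\Omega_*^2$. The row sums of $V$ differ from $\Omega_*^2$ by at most $N\xi\Omega_*^2$. They are positive, and we take them as the $\omega_i^2$. ∎

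### C. Assigning the spectrum of the reservoir matrix

**Lemma 6.** *Fix $\Gamma$, $\Delta t$, distinct real numbers $\mu_1,\dots,\mu_{2n}$, and unit vectors $v_+,v_-\in\mathbb R^2$, possibly equal. There is a sequence of stable networks on $\Gamma$, with positive scale factors $\varepsilon\to0$, whose matrices $A$ have the eigenvalues $\lambda_a=\varepsilon(\mu_a+o(1))$. Their coupling vectors can be chosen so that $u_a\to v_+$ for $a\le n$ and $u_a\to v_-$ for $a>n$.*

*Proof.* Write $v_\pm=(\cos\chi_\pm,\sin\chi_\pm)^\top$ and $\psi=\chi_++\chi_-$. By a diagonal argument it suffices to treat a dense set of pairs $v_\pm$. We therefore assume that they are linearly independent and that $\sin\psi\ne0$.

*Step 1: the first $n$ coefficients in (10) can be varied freely.* Regard $(w,\theta,\nu)$ as independent parameters, subject only to $\sum_kw_k=1$. Consider the base point

$$w_k=1/N,\qquad\theta_k=(\psi+2\pi k)/N,\qquad\nu_k=1 .$$

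There $T_1=\dots=T_n=0$, and $T_N$ equals

$$T=\begin{pmatrix}\sin\psi&-\cos\psi\\-\cos\psi&-\sin\psi\end{pmatrix}.$$

We claim that at this point the map from the parameters to the $n$ symmetric matrices $(T_1,\dots,T_n)$ has surjective derivative.

First keep all $\nu_k=1$. Then $T_m$ is traceless and is equivalent to the complex number $\sum_kw_ke^{im\theta_k}$. Suppose a real linear functional annihilates all variations of these $n$ numbers. It corresponds to a real trigonometric polynomial $f$ of degree at most $n$, without constant term, such that the values $f(\theta_k)$ all equal some $c$ and all $f'(\theta_k)=0$. Then $f-c$ has $2N>2n$ zeros on the circle, counted with multiplicity, so $f=0$. Hence all traceless variations occur.

Varying $\nu$ changes the traces by $\delta\operatorname{tr}T_m=-\frac2N\sum_k\delta\nu_k\sin m\theta_k$. Since $\sin\psi\neq0$, no sum $\theta_k+\theta_{k'}$ is a multiple of $2\pi$. So the $\cos\theta_k$ are distinct and the $\sin\theta_k$ are nonzero. As $\sin m\theta/\sin\theta$ is a polynomial of degree $m-1$ in $\cos\theta$, the matrix $(\sin m\theta_k)_{m\le n,\,k\le N}$ has rank $n$. All variations of the traces occur too, which proves the claim.

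*Step 2: the target.* We have $v_+^\top Tv_-=\sin(\psi-\chi_+-\chi_-)=0$. With $U=(v_+\ v_-)$ this gives $U^\top TU=\operatorname{diag}(t_+,t_-)$, where $t_\pm\ne0$ because $T$ is invertible. Define a real symmetric matrix polynomial $M(\mu)=\sum_{m=0}^nM_m\mu^m$ by

$$U^\top M(\mu)\,U=\operatorname{diag}\Big(t_+\prod_{a\le n}(\mu-\mu_a),\ \ t_-\prod_{a>n}(\mu-\mu_a)\Big).$$

Its leading coefficient is $T$. Each $M(\mu_a)$ has rank one, with left null vector $v_+$ for $a\le n$ and $v_-$ for $a>n$.

By Step 1 and the implicit function theorem, for small $\varepsilon>0$ there are parameters with $T_m=\varepsilon^{N-m}M_{m-1}$ for $1\le m\le n$, and they tend to the base point as $\varepsilon\to0$. The $T_m$ are bounded uniformly in $m$ and $\varepsilon$. So (10) gives

$$\varepsilon^{-n}\tilde G(\varepsilon\mu)\longrightarrow M(\mu)\quad\text{locally uniformly in }\mu\in\mathbb C.\tag{11}$$

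*Step 3: realization by springs.* For each $\varepsilon$ take a large $\Omega_*$. Let $\Omega_k$ be a number nearest to $\nu_k\Omega_*$ with $\Omega_k\Delta t\equiv\theta_k\pmod{2\pi}$. These numbers are distinct. If $\Omega_*$ is large enough, then $|\Omega_k/\Omega_*-\nu_k|\le\varepsilon^N$. Replacing $\nu_k$ by $\Omega_k/\Omega_*$ then changes every $T_m$ by $O(\varepsilon^N)$, uniformly in $m$, and preserves (11).

Lemma 5 realizes the data $(\Omega_k^2,w_k)$ on a spanning tree of $\Gamma$, with $t=\Omega_*/\omega_0\to1$ as $\varepsilon\to0$. The true ratios $\Omega_k/\omega_0$ differ from $\Omega_k/\Omega_*$ by the common factor $t$. This multiplies the two diagonal entries of $\tilde G$ by $t^{-1}$ and $t$, and again preserves (11). Finally, $\tilde G$ depends continuously on $V$, uniformly on compact subsets of the unit disc. We can therefore give the remaining edges of $\Gamma$ positive springs so weak that (11) still holds.

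By Hurwitz's theorem, $\det\tilde G(\varepsilon\mu)$ has a zero tending to each $\mu_a$. Since $M(\mu_a)$ has rank one, suitably normalized left null vectors converge to the required $v_\pm$. By (8) we obtain $2n$ distinct eigenvalues of $A$, hence its whole spectrum. In particular $\rho(A)=O(\varepsilon)$. ∎

## Supplementary Information

### 1. Proof of Lemma 1

Let $\delta$ be the right-hand side. A readout takes one value on each fibre of $\sigma$, so $\mathcal E\ge\delta$.

Conversely, fix $\eta>0$. For $y$ in the compact image of $\sigma$, let $c_y$ be the mean of the largest and smallest values of $F$ on $\sigma^{-1}(y)$. The set $\{\mathbf s:|F(\mathbf s)-c_y|\ge\delta+\eta\}$ is compact, and its image misses $y$. So $|F(\mathbf s)-c_y|<\delta+\eta$ whenever $\sigma(\mathbf s)$ lies in some neighbourhood of $y$.

A finite partition of unity combines the constants $c_y$ into a continuous function $h$ with $|F-h\circ\sigma|<\delta+\eta$. By the Weierstrass theorem, $h$ is a uniform limit of polynomials on the image of $\sigma$. ∎

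### 2. Proof of the Universality Theorem

*Parts (a) and (b).* Apply Lemma 6 with the first $2n$ primes as the $\mu_a$. The $d$ products $\mu_a\mu_b$ with $a\le b$ are then distinct. We make the following choices.

- For (a), take $v_+=v_-=v$ from (2) and $m=d$. Let $\mathcal C$ be the closed cone of symmetric $2\times2$ matrices with $\|X\|\le C_0|v^\top Xv|$.
- For (b), take linearly independent $v_\pm$ and $m=n(n+1)/2$. Let $\mathcal C$ consist of all symmetric $2\times2$ matrices.

For each network in the sequence, define a linear map on tuples $Y=(Y_0,\dots,Y_{m-1})$ by

$$\Phi_\varepsilon(Y)=\Big(\sum_{j<m}\big(\lambda_a\lambda_b/\varepsilon^2\big)^j\,u_a^\top Y_j\,u_b\Big)_{a\le b}.$$

These maps converge to a map $\Phi$, with nodes $\mu_a\mu_b$ and vectors $v_\pm$. We check that $\Phi$ has no nontrivial zero in $\mathcal C^m$.

In case (a), $\Phi(Y)=0$ is a square Vandermonde system for the numbers $v^\top Y_jv$. They all vanish, and the cone condition gives $Y=0$.

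In case (b), split the pairs $(a,b)$ according to whether both, one or neither of the indices is at most $n$. This gives three Vandermonde systems, with $m$, $n^2\ge m$ and $m$ distinct nodes. They force $v_+^\top Y_jv_+=v_+^\top Y_jv_-=v_-^\top Y_jv_-=0$, so again $Y=0$.

The unit sphere of $\mathcal C^m$ is compact. Hence there is $c>0$ such that $\|\Phi_\varepsilon(Y)\|\ge c\|Y\|$ on $\mathcal C^m$ for all small $\varepsilon$.

Now suppose $\sigma(\mathbf s)=\sigma(\mathbf s')$. Put $X_j=\Sigma(s_j)-\Sigma(s_j')$ and $Y_j=\varepsilon^{2j}X_j\in\mathcal C$. By (9),

$$\Phi_\varepsilon(Y)_{ab}=-\sum_{j\ge m}(\lambda_a\lambda_b)^j\,u_a^\top X_j\,u_b=O(\varepsilon^{2m}),$$

uniformly in the two histories. Thus $\|X_j\|=O(\varepsilon^{2(m-j)})$ for $j<m$. A continuous injective encoding of $[-1,1]$ has a uniformly continuous inverse, so along the sequence

$$\sup\{|s_j-s_j'|:\ j<m,\ \sigma(\mathbf s)=\sigma(\mathbf s')\}\longrightarrow0.\tag{12}$$

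For each network choose a pair attaining the maximum in Lemma 1. By (12), every limit point of these pairs agrees in the first $m$ entries. Compactness and the continuity of $F$ give $\limsup_l\mathcal E(\mathcal N_l,F)\le\tau_m(F)$.

*Part (c).* We use the antipodal argument of nonlinear approximation theory [13]. Set $s_j=0$ for $j>d$. Then $\sigma$ is a continuous map from $[-1,1]^{d+1}$ to the symmetric $2n\times2n$ matrices, a space of dimension $d$. By the Borsuk–Ulam theorem, $\sigma(\mathbf s)=\sigma(-\mathbf s)$ at some boundary point of the cube. Some $j\le d$ has $|s_j|=1$, and Lemma 1 gives $\mathcal E(\mathcal N,s_j)=1$.

For thermal encoding the map is affine and its linear part has a nontrivial kernel. So $\sigma(\mathbf s)=\sigma(\mathbf 0)$ at some boundary point. There $F_*=1$, while $F_*(\mathbf 0)=0$, and Lemma 1 gives the error $\frac12$.

*Equation (4).* The functional $\kappa_js_j$ belongs to $\mathcal F_\kappa$, so (c) gives the lower bound $\kappa_d$. By (12) with $m=d$, for a network far enough along the sequence all confused pairs satisfy $\sup_j\kappa_j|s_j-s_j'|\le2\kappa_d$. Lemma 1 then gives the upper bound. ∎

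### 3. Proof of Lemma 2

An eigenvector of $V$ that vanishes at the ancilla gives an $S$-invariant plane inside the reservoir. On this plane $A$ has eigenvalues of modulus one.

*Stability.* Suppose there is no such eigenvector and the step is short. Then the spectrum of $V$ is simple, all $w_k>0$, and $\theta_k\in(0,\pi/2]$. The numbers $x_k=\cos\theta_k$ are distinct.

For real $\lambda$, (6) shows that $G_{11}=G_{22}$ and $G_{12}>0>G_{21}$. Hence $\det G>0$, and by (7) $A$ has no real eigenvalue.

For nonreal $\lambda$, put $x=(\lambda+\lambda^{-1})/2$. Define $f_\pm(\cos\theta)=\theta^{\pm1}\sin\theta$ for $0<\theta\le\pi/2$, and

$$W(x)=\sum_k\frac{w_k}{x-x_k},\qquad W_\pm(x)=\sum_k\frac{w_kf_\pm(x_k)}{x-x_k}.$$

The denominators in (6) equal $2\lambda(x-x_k)$. So $2\lambda G_{11}=1+(\lambda-x)W$, and since $\nu_k$ is proportional to $\theta_k$, also $-4\lambda^2G_{12}G_{21}=W_+W_-$. Using $(\lambda-x)^2=x^2-1$, we obtain

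$$4\lambda^2\det G=W\,(2\lambda+\Psi),\qquad\Psi=\frac{(1-xW)^2-W^2+W_+W_-}{W}.$$

At $x_k$, the double pole of the numerator has coefficient $w_k^2(x_k^2-1+\sin^2\theta_k)=0$. Hence $\Psi$ is regular there. At infinity the numerator is $O(x^{-2})$, so $\Psi\to0$. The only possible poles of $\Psi$ are the $n$ simple zeros $y_i$ of $W$, which lie between the $x_k$. As $W'(y_i)<0$,

$$\Psi(x)=-\sum_{i=1}^n\frac{c_i}{x-y_i},\qquad c_i=\frac{1+W_+(y_i)W_-(y_i)}{|W'(y_i)|}.$$

We claim that $c_i>0$. Because $W(y_i)=0$,

$$W_\pm(y_i)=-\sum_kw_k\frac{f_\pm(x_k)-f_\pm(y_i)}{x_k-y_i},$$

which is an average of values of $-f_\pm'$. On $0<\theta\le\pi/2$,

$$-f_+'(\cos\theta)=1+\theta\cot\theta\in[1,2],\qquad f_-'(\cos\theta)=\frac{1-\theta\cot\theta}{\theta^2}\in\Big[0,\frac4{\pi^2}\Big].$$

The second bound holds because that function of $\theta$ has nonnegative Taylor coefficients and equals $4/\pi^2$ at $\pi/2$. So $1+W_+(y_i)W_-(y_i)\ge1-8/\pi^2>0$, as claimed.

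Equation (7) now reads

$$\det(\lambda-A)=(2\lambda)^{n-1}\prod_i(x-y_i)\,\Big(2\lambda-\sum_i\frac{c_i}{x-y_i}\Big).$$

Let $|\lambda|\ge1$ and $\operatorname{Im}\lambda>0$, so that $\operatorname{Im}x\ge0$. If $x$ is none of the $y_i$, the last factor has positive imaginary part. If $x=y_i$, the determinant equals $-(2\lambda)^{n-1}c_i\prod_{i'\ne i}(y_i-y_{i'})$. It is nonzero in both cases. Since $A$ is real, $\rho(A)<1$.

*The determinant.* For any short-step network, (7) at $\lambda=0$ gives

$$1-\det A=\sum_{k,k'}w_kw_{k'}\Big[1-\cos\theta_k\cos\theta_{k'}-\frac12\Big(\frac{\theta_k}{\theta_{k'}}+\frac{\theta_{k'}}{\theta_k}\Big)\sin\theta_k\sin\theta_{k'}\Big].$$

Let $\alpha$ and $\delta$ be half the sum and half the difference of the two angles, and let $\beta(z)=\sin^2(\sqrt z)/z$. The bracket equals

$$2\sin^2\delta-2\delta^2\,\frac{\sin^2\alpha-\sin^2\delta}{\alpha^2-\delta^2}=\frac{(\theta_k^2-\theta_{k'}^2)^2}{8}\cdot\frac{\beta(\delta^2)-\beta(\alpha^2)}{\alpha^2-\delta^2}.$$

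On $[0,\pi^2/4]$, the series $-\beta'(z)=\frac13-\frac{4z}{45}+\frac{z^2}{105}-\cdots$ alternates with decreasing terms. Its value lies between $\frac13-\frac{\pi^2}{45}>\frac19$ and $\frac13$. Moreover,

$$\frac12\sum_{k,k'}w_kw_{k'}(\theta_k^2-\theta_{k'}^2)^2=\Delta t^4\big[(V^2)_{00}-V_{00}^2\big]=36\gamma .$$

Thus $\gamma\le1-\det A\le3\gamma$. Finally, $36\gamma$ is the variance of a quantity lying in $[0,\pi^2/4]$. It is at most $(\pi^2/8)^2$, so $3\gamma<0.13$. ∎

### 4. Proof of Theorem 3

*Genericity.* As in the theory of linear memory capacity [14], we use controllability determinants. Let $\mathcal A(X)=AXA^\top$ act on the symmetric $2n\times2n$ matrices. Its eigenvalues are the products $\lambda_a\lambda_b$ with $a\le b$. Consider two conditions:

1. The ancilla basis vector is cyclic for $V$. Equivalently, no eigenvector of $V$ vanishes at the ancilla.
2. The matrix $B\Sigma_1B^\top$ is cyclic for $\mathcal A$.

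Each condition says that a certain determinant is nonzero. Both determinants are real analytic on the connected open set of positive parameters $(\omega_i,g_{ij})$.

To see that neither vanishes identically, take a network far along the sequence of Lemma 6, with primes as the $\mu_a$ and with $v_+=v_-=v$ such that $v^\top\Sigma_1v\ne0$. It is stable, so condition 1 holds by Lemma 2. In the coordinates $\ell_a^\top X\ell_b$, the second determinant is the Vandermonde determinant of the distinct numbers $\lambda_a\lambda_b$, multiplied by $\prod_{a\le b}u_a^\top\Sigma_1u_b\ne0$.

Both conditions therefore hold almost everywhere. A short-step network satisfying them is stable by Lemma 2.

*The error bound.* Suppose $\sigma(\mathbf s)=\sigma(\mathbf s')$, and put $f(z)=\sum_j(s_j-s_j')z^j$. By (1), $f(\mathcal A)$ annihilates a cyclic vector of $\mathcal A$. Hence $f$ vanishes at all $d$ products $\lambda_a\lambda_b$, counted with multiplicity.

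By Lemma 2, $\sum_a(1-|\lambda_a|)\ge1-\prod_a|\lambda_a|\ge\gamma$. Put $R=1-\gamma/(4n)$ and $r_a=(R-|\lambda_a|)_+$. Then $\sum_ar_a\ge\gamma/2$, and

$$\sum_{a\le b}(R-|\lambda_a\lambda_b|)_+\ge\sum_{a\le b}\frac{r_a+r_b}2=\frac{2n+1}2\sum_ar_a\ge\frac{\gamma n}2.$$

The function $f(Rz)$ is bounded by $2/(1-R)=8n/\gamma$ on the closed unit disc. Those of its zeros $\zeta=\lambda_a\lambda_b/R$ that lie in the open disc satisfy $\sum(1-|\zeta|)\ge\gamma n/2$. On $|z|=\frac12$, each Blaschke factor obeys

$$\Big|\frac{z-\zeta}{1-\bar\zeta z}\Big|\le\frac{1+2|\zeta|}{2+|\zeta|}\le e^{-(1-|\zeta|)/3}.$$

Dividing out these factors and applying the maximum principle gives $|f(Rz)|\le(8n/\gamma)e^{-\gamma n/6}$ on that circle. Since $2/R\le3$, Cauchy's estimate yields

$$|s_j-s_j'|\le\frac{8n}\gamma\,3^j\,e^{-\gamma n/6}.$$

This implies (5), because $(\log3)/14<1/12$. The convergence $\mathcal E(\mathcal N,F)\to0$ follows from Lemma 1 and the uniform continuity of $F$.

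*Displacement encoding.* The Blaschke product $\prod_a(z-\lambda_a)/(1-\bar\lambda_az)=\sum_jb_jz^j$ has real coefficients with $|b_j|\le1$. By the Cayley–Hamilton theorem, $\sum_jb_jA^j=0$. The histories $(b_j)$ and $(-b_j)$ therefore give the same first moments, and the covariances do not depend on the input. Any readout errs on one of them by at least $|b_0|=\det A>0.87$. ∎

### 5. Proof of Theorem 4

*Part (a): the network.* Put $m=\lfloor n/2\rfloor$ and $R=e^{-1/(2L)}$. If $C$ is large, then $n\ge2$ and

$$m+1\le L\le n^2/8\le m(m+1).$$

Let

$$P(\lambda)=\lambda^{n-2m}\,\frac{(\lambda^m-R^m)(\lambda^{m+1}-R^{m+1})}{\lambda-R},\qquad P^*(\lambda)=\lambda^nP(1/\lambda).$$

The polynomial $P$ is real and monic, with $n$ simple roots in the unit disc. We realize these roots through the Clark measure [15] of the Blaschke product $\Theta=\lambda P/P^*$.

On the unit circle, $\lambda\Theta'/\Theta>0$. So $\Theta=1$ at exactly $N$ distinct points $e^{i\theta_k}$, and

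$$\frac{P}{\lambda P-P^*}=\frac{\Theta}{\lambda(\Theta-1)}=\sum_k\frac{w_k}{\lambda-e^{i\theta_k}},\qquad w_k=\frac1{|\Theta'(e^{i\theta_k})|}>0.\tag{13}$$

Letting $\lambda\to\infty$ shows that $\sum_kw_k=1$.

Consider first the ideal system of Methods A with these $w_k,\theta_k$ and all $\nu_k=1$. By (6), $G_{21}=-G_{12}$, and $G_{11}+iG_{12}$ equals the sum in (13). That sum is real for real $\lambda$. Hence $G_{12}=0$ and

$$G=\frac{P}{\lambda P-P^*}\,I_2 .$$

By (8), each root $\lambda$ of $P$ has a $2\times2n$ matrix $E_\lambda$ of left eigenvectors with $E_\lambda A^jB=\lambda^jI_2$. These are $2n$ independent eigenvectors, so $\rho(A)=R$.

The ideal $S$ is orthogonal. Thus $AA^\top+BB^\top=I$, and

$$\sum_jA^jBB^\top(A^\top)^j=I.\tag{14}$$

In particular $\|\sigma(\mathbf s)\|\le\Lambda:=\max_s\|\Sigma(s)\|$.

*Part (a): the estimator.* Fix a delay $t<L$. For $p\in\{m,m+1\}$ define

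$$Z_p=\operatorname{Re}\ \frac{R^{-t}}p\sum_{\zeta^p=1}\zeta^{-t}E_{R\zeta}.$$

Then $Z_pA^jB=R^{j-t}I_2$ if $j\equiv t\pmod p$, and $Z_pA^jB=0$ otherwise. By (14) and $p\le L$,

$$\|Z_p\|^2\le\frac{R^{-2t}}{1-R^{2p}}\le\frac{2eL}p .$$

Heterodyne detection of one copy yields a centred Gaussian vector $y$ with covariance $\sigma(\mathbf s)+I/2$. Set $\hat\Sigma=Z_m(yy^\top-I/2)Z_{m+1}^\top$ and $D=m(m+1)$. Since $m$ and $m+1$ are coprime and $t<D$, (1) gives

$$\mathbb E\,\hat\Sigma=\Sigma(s_t)+\sum_{k\ge1}e^{-kD/L}\,\Sigma(s_{t+kD}).$$

The bias has norm at most $2\Lambda e^{-n^2/(8L)}$.

Up to an additive constant, each entry of $\hat\Sigma$ is a product of two centred, jointly Gaussian variables. The variance of such a product is at most twice the product of the two variances, hence at most $2(\Lambda+\frac12)^2(2eL)^2/D$. The average $\bar\Sigma$ over $K$ copies therefore satisfies

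$$\mathbb E\|\bar\Sigma-\Sigma(s_t)\|^2\le C_1\Big(e^{-n^2/(4L)}+\frac{L^2}{Kn^2}\Big),\tag{15}$$

where $C_1$ depends only on $\Lambda$. The same measurement record serves every $t<L$.

*Part (a): realization by springs.* Choose $\Omega_k$ nearest to $\Omega_*$ with $\Omega_k\Delta t\equiv\theta_k\pmod{2\pi}$, and apply Lemma 5 on a spanning tree. As $\Omega_*\to\infty$, all $\nu_k\to1$. So $(A,B)$ converges to the ideal pair, up to an orthogonal change of reservoir coordinates, which leaves the noise $I/2$ unchanged. This remains true after adding sufficiently weak springs on the other edges.

The limit is stable, so the covariances (1) converge uniformly in $\mathbf s$. For large $\Omega_*$, (15) therefore holds for the actual network with $2C_1$ in place of $C_1$.

Let $\hat s_t$ be the smallest minimizer of $\|\bar\Sigma-\Sigma(s)\|$ over $[-1,1]$. If $C_2$ is the Lipschitz constant of the inverse encoding, then $|\hat s_t-s_t|\le2C_2\|\bar\Sigma-\Sigma(s_t)\|$. With the stated $n$ and $K$, the bracket in (15) is at most $\eta^{C^2/4}+\eta^2/C$. As $\eta\le1/8$, a sufficiently large $C$ gives $\mathbb E(\hat s_t-s_t)^2\le\eta^2$.

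*Part (b).* Put $Q_j=A^jBB^\top(A^\top)^j$ and $Q=\sum_jQ_j$. For thermal encoding,

$$\sigma(\mathbf s)=\tfrac12Q+\sum_j(1+s_j)Q_j .$$

The term $Q/2$ is the covariance produced by vacuum inputs. The reservoir state is therefore a fixed state displaced by a classical centred Gaussian vector of covariance $\sum_j(1+s_j)Q_j$. The outcome of any measurement on $K$ copies is a randomized function of the $K$ independent displacements.

On the range of $Q$, put $\Pi_j=Q^{-1/2}Q_jQ^{-1/2}$. Since $\sum_j\operatorname{tr}\Pi_j\le2n$, some $j<L$ has $\operatorname{tr}\Pi_j\le2n/L$. Compare the history whose only nonzero entry is $s_j=8\eta$ with the zero history. The relative entropy between their displacement laws is

$$\tfrac12\operatorname{tr}\big[8\eta\Pi_j-\log(I+8\eta\Pi_j)\big]\le16\eta^2\operatorname{tr}\Pi_j^2\le\frac{64\,\eta^2n^2}{L^2}.$$

If the copies recall $s_j$ to accuracy $\eta$, the test $\hat s_j>4\eta$ errs with probability at most $1/16$ on either history, by Markov's inequality. The two laws of the $K$ displacements then have total variation distance at least $7/8$. Pinsker's inequality gives $64K\eta^2n^2/L^2\ge2(7/8)^2>1$. ∎
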